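# A Phase Transition for the Difference in Means After Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for a difference in means between two estimated clusters concerns a parameter that the clustering algorithm has chosen. We determine how large this parameter is when the signal is weak. We study average linkage on observations scaled to unit length, in a Gaussian model with $n$ observations, $q\gg n^3$ features, and one bounded, centered latent score, such as a group label. Let the signal variance be $\kappa\sqrt q\,(\log n)^{-3/2}$ times the noise variance per feature. There is a phase transition at $\kappa_c=3\log 2/(2\sqrt2)$. For $\kappa\le\kappa_c$, the true difference in means between the two top clusters exceeds that of a random split by at most a factor $n^{o(1)}$. For $\kappa>\kappa_c$, it exceeds it by an explicit power of $n$. An asymptotically valid selective test of the global null then rejects with probability tending to one, although the clusters are asymptotically uncorrelated with the latent score. The location of the transition is set by the selection bias that the algorithm generates on pure noise.

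## 1 Introduction

Analysts often cluster their data and then ask whether the clusters differ. Gao, Bien and Witten (2024) showed how to test the hypothesis $\bar\mu_{\hat C_1}=\bar\mu_{\hat C_2}$, where $\bar\mu_A$ averages the true means of the observations in $A$, and $\hat C_1,\hat C_2$ come from hierarchical clustering. Their test is valid however poor the clusters are. To interpret its outcome, we also need to know how much real signal the algorithm places between its clusters. They examined recovery and power by simulation. Here we study the tested parameter itself.

Consider independent observations
$$X_i\sim N_q(\mu_i,\sigma^2I_q),\qquad \mu_i=y_i\theta,\qquad i=1,\dots,n,\tag{1}$$
where $\theta\in\mathbb R^q$. Write $\ell=\log n$. The scores $y_i$ are fixed and satisfy
$$\max_i|y_i|=O(1),\qquad \Big|\sum_iy_i\Big|=O(\ell\sqrt n),\qquad \frac1n\sum_iy_i^2\to1.\tag{2}$$
This covers a typical sample from a centered mixture of two groups. If the groups have fixed proportions $\pi$ and $1-\pi$ and lie at distance $\delta$, then $\|\theta\|^2=\pi(1-\pi)\delta^2$.

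We scale each observation to unit length and apply average linkage with squared Euclidean distance. Equivalently, we repeatedly merge the two clusters with the largest average value of
$$W_{ij}=\sqrt q\,\frac{\langle X_i,X_j\rangle}{\|X_i\|\,\|X_j\|}.\tag{3}$$
This form of clustering has been standard in genomics since Eisen et al. (1998). Let $\hat C_1,\hat C_2$ be the last two clusters. Define the signal strength and the effect size by
$$\epsilon=\frac{\|\theta\|^2}{\sigma^2\sqrt q},\qquad \mathcal E=\frac{\|\bar\mu_{\hat C_1}-\bar\mu_{\hat C_2}\|}{\|\theta\|}.$$
Recovering two groups gives $\mathcal E$ of order one. Splitting the observations at random gives $\mathcal E$ of order $n^{-1/2}$.

When $\epsilon\sqrt\ell\to0$, each early merge is almost independent of the scores, and it can never be undone. One might therefore expect the final split to behave like a random one. We show that this can be far from true. Cluster sizes double about $\log_2n$ times, each doubling amplifies the signal slightly, and the gains compound. For $q/n^3\to\infty$, we prove that they produce a phase transition at $\epsilon\sim\kappa_c\ell^{-3/2}$, and we find the exact exponent of $\mathcal E$ above it.

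Earlier theory for hierarchical clustering in high dimensions mostly concerns signals strong enough that the algorithm avoids mistakes. Borysov, Hannig and Marron (2014) and Kimes et al. (2017) study Gaussian groups in growing dimension. Gray et al. (2023) recover latent trees by average linkage on dot products, and Großwendt, Röglin and Schmidt (2019) analyze Ward's method under separation conditions. Even, Giraud and Verzelen (2024) show that single linkage recovers groups exactly under a condition that here reads $\epsilon\ge C\sqrt\ell$. Our signals are weaker by a factor of order $\ell^2$. Global methods such as relaxed $K$-means need only $\epsilon\ge Cn^{-1/2}$ for partial recovery (Giraud and Verzelen, 2019), so the transition is a property of the algorithm. Later work on post-clustering inference has mainly extended validity to other algorithms and noise models (Chen and Witten, 2023; Chen and Gao, 2026; see Neufeld, Perry and Witten, 2026).

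Our starting point is the description of a dendrogram through its "losing pairs", due to Gao, Bien and Witten. We use it to turn average linkage into a coalescent process (Aldous, 1999), which we follow by the differential equation method (Wormald, 1995). The resulting recursion is reminiscent of Dyson's (1969) hierarchical ferromagnet.

Section 2 states the results. Section 3 describes the coalescent process and its two phases, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 The difference in means between estimated clusters

### 2.1 A phase transition

Define
$$\kappa_c=\frac{3\log2}{2\sqrt2}\approx0.735,\qquad 
\gamma(\kappa)=\begin{cases}1,&\kappa\le\kappa_c,\\ 1-(1-\kappa_c/\kappa)^{2/3},&\kappa>\kappa_c.\end{cases}$$

**Theorem 1.** *Assume (1) and (2), with $q/n^3\to\infty$ and $\epsilon\ell^{3/2}\to\kappa\in(0,\infty)$. For each $\iota>0$, the following hold with probability tending to one.*

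*(i) If $\kappa\le\kappa_c$, then $\mathcal E\le n^{-1/2+\iota}$.*

*(ii) If $\kappa>\kappa_c$, then both clusters contain at least $n^{1-\iota}$ observations, and*
$$n^{-\gamma(\kappa)/2-\iota}\le\mathcal E\le n^{-\gamma(\kappa)/2+\iota}.$$

The exponent has a simple meaning. Clusters smaller than $n^\gamma$ have mean scores of about the same order as random sets of their size. At size $n^{\gamma+o(1)}$, their small imbalances begin to control the merges. The algorithm then sorts these clusters by the sign of their imbalance, and imbalances of size $n^{-\gamma/2+o(1)}$ survive to the top.

### 2.2 Interpreting $\kappa_c$

For a partition $\Pi$, let
$$V=\frac1n\sum_{A\in\Pi}\Big(\sum_{i\in A}y_i\Big)^2,\qquad H=\frac1n\sum_{A\in\Pi}\ \sum_{i\ne j\in A}W_{ij}.\tag{4}$$
The quantity $V$ measures true differences between clusters. It is close to one for a random partition into many parts of similar size. The observable quantity $H$ measures apparent cohesion. When $\theta=0$, it has mean zero for groups chosen in advance, so its value after clustering is entirely selection bias.

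**Theorem 2.** *Under the assumptions of Theorem 1, fix $0<t<\gamma(\kappa)$ and cut the dendrogram into $\lceil n^{1-t}\rceil$ clusters. Then, in probability,*
$$\frac{H}{\ell^{3/2}}\to\frac{1-(1-t)^{3/2}}{\kappa_c},\qquad V\,(1-\epsilon H)\to1.$$
*The first limit also holds for all $0<t<1$ when $\theta=0$ and $q/n^3\to\infty$.*

Thus clustering multiplies the true between-cluster signal by $1/(1-\epsilon H)$. The transition occurs when the selection bias accumulated along the dendrogram can reach $1/\epsilon$.

### 2.3 Consequences for selective testing

Let
$$T=(|\hat C_1||\hat C_2|)^{-1/2}\sum_{i\in\hat C_1,\,j\in\hat C_2}W_{ij}.$$
We can vary $T$ by adding a constant to every similarity between the two clusters. Lowering these similarities preserves the clusters, so the values of $T$ that reproduce $\hat C_1,\hat C_2$ form a half-line $(-\infty,T^*)$. Define
$$p=\Phi(T)/\Phi(T^*),\tag{5}$$
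where $\Phi$ is the standard normal distribution function. This is the conditioning construction of Lee et al. (2016) and of Gao, Bien and Witten, applied to the similarity matrix instead of the data matrix.

**Corollary 1.** *Assume (1) and $q/n^3\to\infty$. If $\theta=0$, then $p$ converges in distribution to Uniform$(0,1)$. Under the assumptions of Theorem 1(ii), for each $\iota>0$,*
$$\mathbb P\Big(p\le\exp\{-n^{(1-\gamma(\kappa))/2-\iota}\}\Big)\to1.$$

In the second case the test correctly gives overwhelming evidence against the null. Yet in a two-group model, each cluster has asymptotically the same group proportions as the whole sample.

## 3 Average linkage as a coalescent process

### 3.1 Reduction to Gaussian similarities

We write "w.h.p." for "with probability tending to one". It suffices to study the model
$$W_{ij}=\epsilon y_iy_j+G_{ij},\qquad G_{ij}\ (i<j)\ \text{independent }N(0,1).\tag{6}$$

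**Lemma 1.** *Under the assumptions of Theorem 1, the matrix (3) can be coupled so that w.h.p. it equals a matrix (6) with scores $\tilde y$, where $\tilde y$ is independent of $G$ and $\max_i|\tilde y_i-y_i|\le n^{-2/3}$. If $\theta=0$ and $q/n^3\to\infty$, the coupling exists with $\epsilon=0$.*

The proof is in Appendix A.1. From now on we assume (2), (6) and $\epsilon\ell^{3/2}\to\kappa\in[0,\infty)$.

### 3.2 Merge intensities

For disjoint sets $A,B$, write $a=|A|$, $b=|B|$ and
$$S_A=\sum_{i\in A}y_i,\qquad m_A=\frac{S_A}a,\qquad M_A=\frac{S_A}{\sqrt a},\qquad g_{AB}=\frac1{\sqrt{ab}}\sum_{i\in A,\,j\in B}G_{ij}.$$
The average similarity between $A$ and $B$ is $\epsilon m_Am_B+g_{AB}/\sqrt{ab}$. Merge levels decrease along the dendrogram, so we may lower a level $\tau$ continuously. Clusters $A$ and $B$ merge when the threshold
$$z_{AB}=\sqrt{ab}\,\tau-\epsilon M_AM_B$$
reaches $g_{AB}$. We parametrize positive levels by a *scale* $u$:
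$$N=n/u,\qquad L=\sqrt{2\log N},\qquad\tau=L/u.$$
*Time* means $\log u$. A *node* is any cluster formed so far, including singletons. The *history* consists of the merges so far and their levels.

Let $\lambda_{AB}$ be the intensity at which $A$ and $B$ merge, given the history. Write $\varphi=\Phi'$ and $\psi=\varphi/\Phi$. Ignoring the history would suggest the *nominal intensity*
$$\lambda^0_{AB}=\sqrt{ab}\,\tau\,(1+L^{-2})\,\varphi(z_{AB}).$$

The history matters through losing pairs. These are pairs of nodes $A'\subseteq A$ and $B'\subseteq B$ that once coexisted and no longer do. Let $z'$ be the value of $z_{A'B'}$ when such a pair ceased to coexist, and let $\rho=\sqrt{a'b'/(ab)}$. Summing over these pairs, define the nondecreasing function
$$\Delta_{AB}(x)=\sum\rho\,\psi(z'-\rho x).$$

**Lemma 2.** *Given the history, the variables $g_{AB}$ for pairs of current clusters are independent. Each is stochastically smaller than $N(0,1)$, is 1-sub-Gaussian about its mean, and has mean at least $-\Delta_{AB}(0)-\psi(z_{AB})$. If $z=z_{AB}>0$, then*
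$$1-1.01z\,\Delta_{AB}(1.01z)-e^{-z^2/20000}\ \le\ \frac{\lambda_{AB}}{\lambda^0_{AB}}\ \le\ \frac1{\Phi(z)}.\tag{7}$$

The proof is in Appendix A.2.

### 3.3 The doubling phase

Fix $\eta\in(0,1)$ and $\omega\in(0,0.01]$. Put
$$u_k=(1-\omega)2^k,\qquad L_k=\sqrt{2\log(n/2^k)},\qquad v=\ell^{0.01}.$$
Let $V_k,H_k$ be the values of (4) at scale $u_k$. Let $k_*$ be the first $k$ with $V_k\ge v/2$ or $2^k\ge n^{1-\eta}$.

Positive constants $c,C$ may change between lines and may depend on $\kappa,\eta,\omega$ and the bounds in (2). Constants in $O(\omega)$ do not depend on $\eta$ or $\omega$.

**Proposition 1.** *W.h.p., the following hold at all scales $1/2\le u\le u_{k_*}$.*

*(a) Every cluster has $0.7u\le a\le4u$ and $|M_A|\le\ell^{0.7}$.*

*(b) At scale $u_k$, all but a fraction $n^{-c}$ of the clusters have size $(1+O(n^{-c}))2^k$.*

*(c) We have $V_0=1+o(1)$ and $H_0=o(1)$. For $k<k_*$,*
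$$V_{k+1}=V_k+(1+O(\omega))\,\epsilon L_kV_k^2+O(\ell^{-1.9}),\qquad H_{k+1}=H_k+(1+O(\omega))L_k,$$
*and $V=V_k+o(1)$ on $[u_k,u_{k+1}]$.*

*(d) Every cluster $A$ satisfies $\sum_B\{\Delta_{AB}(0)+\psi(z_{AB})\}\le\ell^C$ and*
$$\#\{B:\Delta_{AB}(z)>n^{-c}\}\le e^{0.45z^2}\quad\text{for all }z\in[L/2,5L].$$

The proof is in Appendix A.3. Its main task is to control rare clusters. Over $\log_2n$ doublings, even a polynomially small fraction of anomalous clusters could take over the dendrogram.

### 3.4 Beyond the doubling phase

**Proposition 2.** *Let $\kappa>0$ and $s=2^{k_*}$. W.h.p., if $V_{k_*}\ge v/2$, then $S_{\hat C_1}$ and $S_{\hat C_2}$ have opposite signs, both have magnitude at least $n^{1-o(1)}/\sqrt s$, and $|g_{\hat C_1\hat C_2}|\le C\sqrt{n/s}$.*

The proof is in Appendix A.4. There an entropy inequality replaces the recursion in Proposition 1(c). It forces the signal to keep growing until a very large cluster forms.

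## 4 Discussion

For average linkage on unit-length observations in model (1), with $q\gg n^3$, we have located the signal strength at which the parameter tested after clustering starts to exceed that of a random split by a power of $n$. Just above this point, a correct and highly significant rejection does not mean that the clusters resemble the true groups.

The condition $q\gg n^3$ enters only through Lemma 1. We have not proved the transition for $q$ comparable to $n$, for several latent directions, for unscaled observations, or for other linkages. Theorem 1 controls exponents and leaves factors $n^{o(1)}$ open. In particular, it does not show that the test (5) lacks power below $\kappa_c$. Finally, the error terms decay only logarithmically, so the results are not numerical approximations for moderate $n$.

## A Proofs

We use three standard facts about counting processes.

**(F1)** If a predictable family of merges has integrated intensity at most a deterministic $\Lambda$, then at most $\ell^2\Lambda$ of them occur, with probability at least $1-\ell^{-2}$. We apply this to boundedly many families on each of $O(\ell)$ unit time intervals.

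**(F2)** Consider a sum of predictable terms bounded by $R$, over at most $m$ merges. By Doob's inequality, its maximal deviation from its compensator has second moment at most $4mR^2$.

**(F3)** A given cluster survives while accumulating total intensity $x$ with probability at most $e^{-x}$. Hence w.h.p. no node accumulates more than $\ell^2$.

### A.1 Proof of Lemma 1

Take $\sigma=1$ and rotate $\theta$ onto the first axis. Write $X_i=(X_{i1},Z_i)$ and $d=q-1$. When $d/n^3\to\infty$, the matrix $(ZZ^T-dI)/\sqrt d$ is within total variation distance $o(1)$ of a symmetric matrix with independent $N(0,1)$ entries above the diagonal and independent $N(0,2)$ entries on it (Jiang and Li, 2015; Bubeck et al., 2016). Make this replacement, and condition on the diagonal and on the $X_{i1}$.

Let $R_i$ stand for $\|X_i\|$. W.h.p., $R_i^2=q+O(\sqrt{q\ell})$ for all $i$. The $W_{ij}$ are now independent and normal, with means $\epsilon\tilde y_i\tilde y_j$, where
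$$\tilde y_i=\frac{X_{i1}\sqrt q}{R_i\|\theta\|}=y_i+O(\sqrt\ell/\|\theta\|)\quad\text{w.h.p.}$$
The error is below $n^{-2/3}$ because $\|\theta\|^2=\epsilon\sqrt q$. The standard deviations are $\sqrt{dq}/(R_iR_j)=1+O(\sqrt{\ell/q})$. Replacing them by one costs Kullback–Leibler divergence $O(n^2\ell/q)=o(1)$. If $\theta=0$, use the same argument with $d=q$ and no separate first coordinate. ∎

### A.2 Proof of Lemma 2

Since levels decrease, a given history occurs exactly when the entries within clusters produce its merges and levels, and every block $G_{A\times B}$ satisfies
$$g_{AB}\le z_{AB},\qquad g_{A'B'}\le z'\ \text{ for all its losing pairs}.$$
This is the description used by Gao, Bien and Witten (2024, Section 3.2). The blocks are therefore conditionally independent. Each is a standard Gaussian restricted to a convex set, so its unit linear functionals are 1-sub-Gaussian about their means (Ledoux, 2001).

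Fix one block. Under the unconditioned law, let $P(x)$ be the probability of the losing-pair constraints given $g_{AB}=x$. All the variables $g_{A'B'}$ have nonnegative correlations, so $P$ is nonincreasing. Given the history, $g_{AB}$ has density proportional to $\varphi P$ on $(-\infty,z]$. This gives the stochastic domination. It also gives
$$\frac{\lambda_{AB}}{\lambda_{AB}^0}=\frac{P(z)}{\int_{-\infty}^z\varphi P}\le\frac1{\Phi(z)}.$$

Let $\bar P(x)=\int P(w)\varphi(w-x)\,dw$. This is the probability of the constraints with each $z'$ replaced by $z'-\rho x$. Given one variable $g_{A'B'}=w$, the probability of the other constraints is nonincreasing in $w$. Lowering its threshold from $z'$ to $z''$ therefore multiplies the joint probability by at least $\Phi(z'')/\Phi(z')$. Lowering the thresholds one at a time yields
$$\bar P(x)\ge\bar P(0)\,e^{-x\Delta_{AB}(x)},\qquad x\ge0.$$
The same argument applies with the constraint $g_{AB}\le z$ included. The logarithmic derivative of that probability at $x=0$ is the conditional mean of $g_{AB}$, which proves the bound on the mean.

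Finally, $\varphi(w-z-r)\le e^{-r^2/2}\varphi(w-z)$ for $w\le z$ and $r\ge0$. Splitting the integral at $z$ gives
$$\bar P(z+r)\le P(z)+e^{-r^2/2}\bar P(0).$$
Since $\int_{-\infty}^z\varphi P\le\bar P(0)$, taking $r=z/100$ proves the lower bound in (7). ∎

### A.3 Proof of Proposition 1

Put $Q=n^{\eta/100}$, so that $Q\le CN^{0.01}$. Call a cluster *regular* if its size is within a factor $1\pm Q^{-1/4}$ of a power of two.

Let $F$ be the continuous piecewise linear function with $F(2a)=2F(a)$ that interpolates the values $0,\ 0.1Q,\ 0.8,\ 0$ at $1,\ 1.1,\ 1.2,\ 2$. It is convex on each interval $I_k=(0.55\cdot2^k,\,1.1\cdot2^k]$. Also let
$$h(x)=\begin{cases}\exp(c_h|x|^{3/2}),&|x|\le x_0,\\ n^{c_1}(|x|/x_0)^{40},&|x|>x_0,\end{cases}\qquad x_0=(c_1\ell/c_h)^{2/3}.$$
The small constants $c_h,c_1$ are chosen in Step 4. Steps 1–3 do not involve them.

W.h.p. there is no merge before $u=1/2$. Starting there, we stop the process at $u_{k_*}$ or at the first failure of one of the following conditions:

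- **(I1)** All cluster sizes lie in $[0.7u,4u]$.
- **(I2)** All clusters have $|M_A|\le\ell^{0.7}$.
- **(I3)** All clusters have $\sum_B\varphi(z_{AB})\le\ell^4$.
- **(I4)** $\sum_AF(a)\le uN^{1/2}Q^{1/2}$.
- **(I5)** At each $u_k$, $\ n^{-1}\sum_Aa\,h(M_A/\sqrt v)\le2$.

They hold initially. We show that each has probability $o(1)$ of being the first to fail. Whenever another estimate is shown to hold w.h.p., we also stop at its failure.

By (I1), a child has at most $0.825$ times the size of its parent, so $\rho\le0.91$ for every losing pair. A merged cluster has size at least $1.4u$ at birth. By (I1) and (I2),
$$z_{AB}=\sqrt{ab}\,L/u+O(\ell^{-0.1}),\qquad\varphi(z_{AB})=N^{-ab/u^2}e^{O(\ell^{0.4})}.\tag{A1}$$
In particular, replacing $A$ or $B$ by its parent multiplies $\varphi(z_{AB})$ by at most $n^{-c}$. Between merges, $\log\varphi(z_{AB})$ has time derivative $O(\ell)$.

**Step 1: part (d) and condition (I3).** A node $A'$ lives for time $O(1)$. Split its life into $O(\ell)$ intervals of length at most $1/\ell$. Suppose a pair $(A',B')$ ends in one of them. Then $\varphi(z')\le C\varphi(z_{A'B''})$, where $B''\subseteq B'$ is a cluster at the start of the interval and the right side is evaluated then. Each $B''$ is used $O(1)$ times, so (I3) gives
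$$\sum_{B'}\varphi(z')\le C\ell^5.\tag{A2}$$
Also $\rho\le Ca'/a$ and $\sum_{A'\subseteq A}a'\le C\ell a$. This proves the first bound in (d).

For the second bound, fix a small constant $\rho_1$. Terms with $\rho<\rho_1$ have $\psi(z'-\rho z)\le2\varphi(z')n^{C\rho_1}$. Their sum over all $B$ is at most $\ell^Cn^{C\rho_1}$. For small $\rho_1$ and $c$, they contribute more than $n^{-c}/2$ for at most $e^{0.4z^2}$ clusters $B$.

Terms with $\rho\ge\rho_1$ involve $O(1)$ nodes of each cluster. Such a term is at most $\psi(0.01z)$ unless $z'<0.92z$. By (A2), the latter occurs for at most $\ell^Ce^{0.43z^2}$ clusters $B$. This proves (d).

Group the clusters $B$ by the integer part of $z_{AB}$ and apply (7), (d) and (I3). Since $0.45\cdot1.01^2<1/2$, we obtain
$$\sum_B|\lambda_{AB}-\lambda^0_{AB}|\le n^{-c}\quad\text{for every cluster }A.\tag{A3}$$
The sum in (I3) is $o(1)$ when $A$ is born, jumps only downward, and grows at logarithmic rate $O(\ell)$. If it reached $\ell^4$, then by (A3) the cluster would have accumulated intensity at least $c\ell^3$. Fact (F3) rules this out.

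**Step 2: cluster sizes and condition (I1).** By (I3) and (A1),
$$\#\{A:a\le x\}\le N^{x^2/u^2}e^{O(\ell^{0.4})}.\tag{A4}$$
Let $w$ be $\omega/2$ or $\ell^{-1/2}$, and consider merges with $a\le b$ and $a+b>2(1+w)u$. Either $a<(1-w)u$ or $ab\ge(1+w)u^2$. Both families have total intensity at most $N^{1-w}e^{O(\ell^{0.4})}$: use (A4) and (I3) for the first, and (A1) for the second. With (F1) and (A4), this shows that
$$\text{all but }N^{1-w/2}\text{ clusters have size in }[(1-w)u,\ 2(1+w)u].\tag{A5}$$
By (I4), at most $CN^{1/2}Q^{3/4}\le N^{0.51}$ clusters are irregular. Taking $w=\omega/2$ proves (b).

Let $\hat a$ be the smallest power of two that is at least $(1+\ell^{-1/4})a$, and let $u'=(1+\ell^{-1/3})\sqrt{a\hat a}$. Then $u'\le(1-\ell^{-1/3})\hat a$. By (A5) with $w=\ell^{-1/2}$, at scale $u'$ at least $cN$ clusters have size at most $(1+Q^{-1/4})\hat a$. A cluster of size $a$ would then violate (I3). Any such cluster is born before $u'$, so it must also merge before $u'$. Hence all current clusters satisfy
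$$u^2\le(1+o(1))a\hat a\le(2+o(1))a^2,\qquad\lambda_{AB}\le N^{-b/\hat a+o(1)}.\tag{A6}$$
This preserves the lower bound in (I1). Merges with $ab\ge2.1u^2$ have total intensity $N^{-0.1+o(1)}$, so w.h.p. none occurs. All other merges have $a+b\le3.7u$, which preserves the upper bound.

**Step 3: condition (I4).** If $a$ and $b$ lie in the same $I_k$, convexity gives $F(a+b)\le F(a)+F(b)$. Otherwise, let $a<b$ and $b\in I_k$. Then $a\le0.55\cdot2^k$ and $\hat a\le2^k$. The merge increases $\sum F$ by at most $CQu$. There are four cases.

1. *Both clusters are irregular.* By (A6), the total intensity is at most $N^{1.02-0.55+o(1)}$.
2. *$A$ is regular and $B$ is irregular.* Then $b\ge(1.1-o(1))a$. By (A1) and (A4), each $B$ has intensity at most $N^{-0.049+o(1)}$ for such merges. The total is at most $N^{0.47}$.
3. *$B$ is regular and $\hat a\le2^{k-1}$.* By (A6), the total intensity is at most $n^{o(1)}$.
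4. *$B$ is regular and $\hat a=2^k$.* Then $a+b\in[1.4\cdot2^k,1.6\cdot2^k]$, so $F(a+b)\le2^k$. If $a\ge(1+2/Q)2^{k-1}$, then $F(a)\ge2^k$ and there is no increase. Otherwise $b=(2+o(1))a$. By (A1), (A4) and (A6), each $B$ then has intensity at most $N^{-1/2+o(1)}$. The total intensity is at most $N^{1/2+o(1)}$, and each increase is $O(u)$.

By (F1), $\sum F$ increases by at most $uN^{1/2}n^{o(1)}$ per unit time. Since $uN^{1/2}=\sqrt{nu}$ grows geometrically in time, (I4) is preserved.

**Step 4: part (c) and condition (I5).** The claims about $V_0$ and $H_0$, and (I5) at $u_0$, follow from (2), (I1) and (b).

Fix $k<k_*$. Call the regular clusters of size about $2^k$ at scale $u_k$ the *core*. Put $x_A=M_A/\sqrt v$ and $\beta=\epsilon v2^k\tau=O(\ell^{-0.99})$. For $u_k\le u\le(1+\omega)2^k$, core clusters satisfy
$$\lambda^0_{AB}=(1+O(n^{-c}))\,\lambda_*K(x_A,x_B),\qquad K(x,x')=\exp\{\beta xx'-(\epsilon vxx')^2/2\},$$
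where $\lambda_*$ depends only on time.

Merges between core and non-core clusters have total intensity at most $Nn^{-c}$ in this interval. Indeed, a cluster born after $u_k$ has intensity at most $N^{-1.3}$ with each core cluster. The other non-core clusters are controlled by (b) and (I3).

Choose $c_0\le\omega\eta/4$ smaller than all exponents $c$ obtained so far, and set $c_1=c_0/100$. Let $\mathcal N$ be the number of surviving core clusters. We follow the core until $\mathcal N$ has fallen by the factor $n^{-3c_1}$. By (A4), this happens before $u=(1+\omega)2^k$. Call the merges between two core clusters in this period *tracked*.

Write $\langle\cdot\rangle$ for the average over surviving core clusters, and put $r(x)=\langle K(x,\cdot)\rangle$. Define a clock by $d\xi=\mathcal N\lambda_*\,d\log u$. For a function $f$ with $|f|\le n^{2c_1}$, a tracked merge changes $\langle f\rangle$ by $\{2\langle f\rangle-f(x_A)-f(x_B)\}/(\mathcal N-2)$. Therefore (A3) and (F2) give, with probability $1-n^{-c}$ and uniformly in time,
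$$\langle f\rangle=\langle f\rangle_0+\int\big(\langle f\rangle\langle r\rangle-\langle fr\rangle\big)\,d\xi+O(n^{-c_0/2}),\qquad\log\frac{\mathcal N_0}{\mathcal N}=\int\langle r\rangle\,d\xi+o(1).\tag{A7}$$
Here the jumps of $\langle f\rangle$ are $O(n^{5c_1}/N)$. The neglected intensities, including the diagonal terms $A=B$, total $O(Nn^{-c_0})$.

By (2), (b), (I2) and (I5), initially
$$\langle x\rangle=O(n^{-c}),\qquad\langle x^2\rangle=V_k/v+O(n^{-c}),\qquad\langle h\rangle\le2+o(1).$$
Suppose that $\xi\le\ell$ and $\langle h\rangle\le3$. By (I2), $\langle e^{2|x|}\rangle\le C$ and $\beta|x_A|=o(1)$. Taylor expansion gives
$$r(x)=1+\beta x\langle x\rangle+O(\beta^2x^2).$$
The drift of $\langle x\rangle$ in (A7) is thus $-\beta\langle x\rangle(\langle x^2\rangle-\langle x\rangle^2)+O(\beta^2)$. The first term points toward zero, so $|\langle x\rangle|\le C\ell^{-0.98}$. Jensen's inequality and the expansion now yield
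$$r(x)\ge1-\ell^{-1.2}\ \text{ for }|x|\le\ell^{0.7},\qquad\langle r\rangle\le1+\ell^{-1.2}.\tag{A8}$$
By (A7), it follows that $\langle h\rangle\le2+o(1)$ and $\xi\le4c_1\ell$. Our two provisional assumptions therefore hold throughout the period. Taking $f=x^2$ also gives $\langle x^2\rangle=V_k/v+O(\ell^{-0.97})$.

Write $\langle\!\langle\cdot\rangle\!\rangle$ for the average over two independent survivors. By (A3) and (F2) again, the average of a symmetric function $f(x_A,x_B)$ over tracked merges is a weighted time average of $\langle\!\langle fK\rangle\!\rangle/\langle r\rangle$, up to $O(n^{-c})$. For $f=xx'$,
$$\langle\!\langle xx'K\rangle\!\rangle=\langle x\rangle^2+\beta\langle x^2\rangle^2+O(\beta^2).$$
The average of $M_AM_B$ is therefore $(1+O(\omega))\epsilon L_kV_k^2+O(\ell^{-1.9})$.

By (b), there are $(1+O(n^{-c_0}))n/2^{k+1}$ merges between $u_k$ and $u_{k+1}$. All but a fraction $O(n^{-3c_1})$ of them are tracked. A merge adds $2\sqrt{ab}M_AM_B/n$ to $V$ and $2ab\tau/n$ to $H$. This proves the recursions in (c). The same estimates for partial sums give $V=V_k+o(1)$ in between.

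It remains to check (I5) at $u_{k+1}$. By Markov's and Hölder's inequalities, we can choose an absolute $c_h$ so small that $\langle x^2\rangle\le1$ and $\langle h\rangle\le3$ imply $\langle h^{0.9}\rangle\le1.2$. A tracked merge with values $|x'|\le|x|$ produces $x''=(x+x')/\sqrt2+O(n^{-c})$. We bound the average of $h(x'')$ in three parts.

- If $|x|\le x_0$, then $h(x'')K\le(1+o(1))h(x)^{0.9}h(x')^{0.9}$. This uses $|(x+x')/\sqrt2|^{3/2}\le2^{-1/4}(|x|^{3/2}+|x'|^{3/2})$ and $\beta\sqrt{x_0}\to0$. These merges contribute at most $1.44+o(1)$.
- If $|x|>x_0$ and $|x'|\le x_0/4$, then $|x''|\le0.9|x|$ and $h(x'')\le0.9^{40}h(x)$. Each core cluster merges once, so these contribute at most $0.07$.
- If $|x|>x_0$ and $|x'|>x_0/4$, then $h(x'')K\le n^{-c_1/8+o(1)}h(x)h(x')$. These contribute $o(1)$.

The remaining clusters at $u_{k+1}$ form a fraction $O(n^{-3c_1})$ and have $h\le n^{2c_1}$. Thus (I5) is preserved.

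**Step 5: condition (I2).** A cluster at a scale in $[u_k,u_{k+1}]$ is a union of at most 12 clusters from scale $u_k$. By (I5) and Cauchy–Schwarz, at most $N^{1-c_1/2}$ clusters have $|M_A|>X_1$, where $X_1=4x_0\sqrt v=O(\ell^{0.68})$.

We improve this count repeatedly. Fix $X\ge X_1$, and call a cluster *heavy* if $|M_A|>X$. Suppose there are always at most $N^\alpha$ heavy clusters, where $\alpha\le1-c_1/2$. We count merges of two heavy clusters, with $a\le b$.

Those with $ab\ge(1-c_1/4)u^2$ have total intensity at most $N^{\alpha-c_1/5}$. For the others, $a\le(1-c_1/8)u$. Let $a\in I_k$.

- If $a>(1+Q^{-1/4})2^k$, then (I4) leaves at most $CN^{1/2}Q^{-1/4}$ choices of $A$. Each has total intensity at most $\ell^C$.
- If $a\le2^k/(1+\ell^{-1/4})$, then $A$ is irregular and $\hat a=2^k$. A regular $B$ would give $ab\ge(1-o(1))u^2$ by (A6), so $B$ is irregular too. The total intensity is at most $N^{0.47+o(1)}$.
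- Otherwise, $A$ was present at $u_k$ and survived until scale $(1+c_1/9)2^k$. By (A4) and (A7), the clock in Step 4 has reached $c\ell$ by then. Since $a\le(1+Q^{-1/4})2^k$, (A3) and (A8) show that $A$ has accumulated intensity at least $c\ell/2$. By (F3) and Markov's inequality, w.h.p. at most $N^{\alpha-c}$ heavy clusters do so for each $k$.

Thus at most $N^{\alpha'}$ merges of two heavy clusters occur per unit time, where $\alpha'=\max(\alpha,1/2)-c$ and $c$ does not depend on $\alpha$. By (A6), every pair has intensity at most $N^{-1/2+o(1)}$. We may therefore also take any $\alpha'>2\alpha-1/2$.

If $B$ is not heavy, then $|M_{A\cup B}|\le0.91|M_A|+X$. Start from a cluster with $|M|>20X$, and repeatedly pass to the child with larger $|M|$. Until we meet a merge of two heavy clusters, $|M|$ grows by a factor of at least $1.04$ at each step. By (I2), we meet one within $O(\log\ell)$ steps, and hence at a scale of at least $u/\ell^C$. So at most $\ell^CN^{\alpha'}$ clusters have $|M|>20X$.

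After boundedly many iterations, the first choice of $\alpha'$ brings the exponent below $1/2$, and the second then makes it negative. Hence $\max_A|M_A|\le CX_1<\ell^{0.7}$, and (I2) is preserved. ∎

### A.4 Proof of Proposition 2

Condition on a history up to $u_*=u_{k_*}$ for which Proposition 1 holds and $V_{k_*}\ge v/2$. Call the clusters at $u_*$ *atoms*. Atoms of the size in Proposition 1(b) are *core atoms*.

Put $D=\exp(\ell^{0.995})=n^{o(1)}$, and call a cluster *oversized* if its size is at least $D^{100}s$. Steps 1–3 show that w.h.p.
$$\text{at scale }Du_*,\text{ oversized clusters contain more than }n/D\text{ observations}.\tag{A9}$$
In these steps $u\in[u_*,Du_*]$, so $L$ changes only by a factor $1+o(1)$.

**Step 1: merges without exceptions.** Let $z_A=a\tau-\epsilon M_A^2$. When $z_A>0$, define $\phi_A$ by $\tanh\phi_A=m_A\sqrt{\epsilon/\tau}$. Direct calculation gives
$$a\tau=z_A\cosh^2\phi_A,\qquad z_{AB}=\sqrt{z_Az_B}\cosh(\phi_A-\phi_B),\qquad z_{A\cup B}=\frac{az_A+bz_B+2\sqrt{ab}\,z_{AB}}{a+b}.\tag{A10}$$

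A *$\zeta$-exception* is either a merge with $z_{AB}>(1+\zeta)L$, or the moment at which a cluster's $z_A$ falls to $(1-\zeta)L$. Suppose that $\zeta$ is small and that a merge has $z_{AB}\le(1+\zeta)L$ and $z_A,z_B\ge(1-\zeta)L$. Then (A10) gives $|\phi_A-\phi_B|=O(\sqrt\zeta)$ and, with absolute constants,
$$z_A,z_B\le(1+4\zeta)L,\quad\frac ab=1+O(\sqrt\zeta),\quad|m_A-m_B|=O\Big(\sqrt{\frac{\zeta L}{a\epsilon}}\Big),\quad z_{A\cup B}\ge1.5L.\tag{A11}$$

Now follow a cluster $A$ from scale $u$ to scale $u'$. Suppose all its successive merges are of this kind, and its successive clusters keep $z\ge(1-\zeta)L$. Its size grows geometrically, so its mean changes in total by $O(\sqrt{\zeta L/(a\epsilon)})$. At the end $\epsilon m^2<\tau(u')$. Since $a\ge(1-\zeta)u$, we obtain, again with an absolute constant,
$$\epsilon m_A^2/\tau(u)=O(\zeta+u/u').\tag{A12}$$

**Step 2: exceptions are rare.** Fix a small absolute constant $\zeta_0<0.01$. Call a cluster *sound* if it is not oversized, consists of core atoms, and no $\zeta_0$-exception has occurred within it since $u_*$.

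We claim that for each sound $A$, all but $N^{0.96}$ of the sound $B$ with $z_{AB}\le1.01L$ satisfy
$$\lambda_{AB}=(1+O(n^{-c}))\lambda^0_{AB}.\tag{A13}$$
By (7), it suffices to bound $\Delta_{AB}(1.03L)$. At most $n^{o(1)}$ of its losing pairs ended after $u_*$. By (A10) and (A11), they have $z'\ge0.98L$ and $\rho\le0.75$, so they contribute $O(n^{-c})$. The earlier losing pairs contribute at most the sum of $\Delta(1.03L)$ over the $n^{o(1)}$ pairs of atoms in $A\times B$. Proposition 1(d) proves the claim, because $0.9\cdot1.03^2<0.96$.

Put $\zeta_1=\log^2\ell/\ell$, and let $(\zeta,R)$ be $(\zeta_0,2D^{100})$ or $(\zeta_1,3)$. We next show that w.h.p.
$$\text{sound clusters of size at most }Ru\text{ have at most }(R\ell)^CN^{1-\zeta}\ \zeta\text{-exceptions per unit time}.\tag{A14}$$
There are at most $2N$ sound clusters, so exceptional merges between them have total intensity at most $CR\sqrt\ell N^{1-2\zeta}$. These are covered by (F1).

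For the other exceptions, divide the ranges of time, $\log a$ and $\tanh\phi_A$ into cells of width $(R\ell)^{-3}$. There are at most $(R\ell)^C$ combinations per unit time. We have $z_A\ge1.5L$ at birth, and $z_A\ge L$ for core atoms at $u_*$. So a cluster with an exception in one time cell was present and sound throughout the preceding time cell.

Two clusters whose exceptions fall in the same combination have $z_{AB}/L=1-\zeta+O(\ell^{-3})$ during that preceding cell. Suppose a combination had $(R\ell)^{10}N^{1-\zeta}$ members. By (A13), each would accumulate intensity at least $c(R\ell)^7$, contradicting (F3). This proves (A14).

**Step 3: proof of (A9).** Suppose (A9) fails. At scale $Du_*$, an unsound cluster that is not oversized contains a non-core atom or a first $\zeta_0$-exception. By Proposition 1(b) and (A14), such clusters contain at most $n^{1-c}$ observations. Thus all but $2n/D$ observations lie in sound clusters at that scale. By (A11) and (A12), the clusters containing these observations have sizes in $[u/2,3u]$ at every scale $u\le Du_*/\ell$.

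Consider a window $[u,4u]$, where $u=4^ju_*\le Du_*/\ell^3$. Among the clusters just described at scale $\ell^2u$, discard those containing a $\zeta_1$-exception since scale $\max(u_*,u/10)$. Call the remaining observations *good*. By (A14), all but $n\ell^{-10}$ observations are good. Clusters of good observations in the window are atoms or were born after $u/10$, so Step 1 applies to them with $\zeta_1$.

For this step, redefine $x_A=\sqrt{\epsilon L}\,M_A$, and put $Y=\log^3\ell$. Note that $\epsilon L\asymp1/\ell$. Call a cluster *eligible* if
$$\text{it is sound},\qquad|z_A/L-1|\le4\zeta_1,\qquad x_A^2\le Y.$$
This condition is predictable. By (A11) and (A12), clusters of good observations have $x_A^2\le C\log^2\ell$ throughout the window, and all their merges join two eligible clusters. Each one present at scale $u$ merges before $4u$, since otherwise it would have an exception.

Eligible clusters have size $1+O(Y/\ell)$ times the current scale. Hence each observation takes part in $O(1)$ eligible merges in the window, and there are between $cN$ and $CN$ such merges.

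Define $\mathcal V=n^{-1}\sum_Aa\min(M_A^2,\ell^2)$. Then
$$\mathcal V(u_*)\ge v/2,\qquad\mathcal V(u)\le C\ell Y,\qquad\mathcal V(4u)-\mathcal V(u)=\frac2n\sum_{\text{eligible merges}}S_AS_B+O(\ell^{-5}).\tag{A15}$$

Put $e_n=\log^7\ell/\ell$. For eligible clusters,
$$z_{AB}^2=z_Az_B+ab\tau\epsilon(m_A-m_B)^2=\tfrac12(z_A^2+z_B^2)+(x_A-x_B)^2+O(e_n).$$
Therefore $\lambda^0_{AB}=(1+O(e_n))w_Aw_Be^{x_Ax_B}$ for predictable positive weights $w_A$.

At a given time, let $\nu$ be the law of $x_A$ with weights proportional to $w_A$. Let $\mathsf P$ have density $e^{xx'}/Z$ with respect to $\nu\otimes\nu$, and put
$$\Gamma=\mathbb E_{\mathsf P}[xx'],\qquad\Sigma=\mathbb E_{\mathsf P}[x^2].$$
Expanding the exponential gives
$$Z=\sum_{j\ge0}\frac{(\mathbb E_\nu x^j)^2}{j!}\ge1+\frac{(\mathbb E_\nu x^2)^2}2,\qquad\Gamma=\mathrm{KL}(\mathsf P\,\|\,\nu\otimes\nu)+\log Z\ge0.$$
The variational inequality for relative entropy, applied to $x^2/Y\in[0,1]$, gives $\Sigma\le Y\Gamma+2\mathbb E_\nu x^2$. If $\Gamma\le1$, then $\log Z\le\Gamma$ gives $\mathbb E_\nu x^2\le2\sqrt\Gamma$. If $\Gamma>1$, then $\Sigma\le Y\le Y\Gamma$. In both cases,
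$$\Sigma\le Y\Gamma+4\sqrt\Gamma.\tag{A16}$$

Let $\bar\Gamma,\bar\Sigma$ be averages over the window, weighted by $\frac12\sum_{A,B}w_Aw_Be^{x_Ax_B}$. By concavity, they also satisfy (A16). Hence
$$\bar\Gamma\ge c\min(\bar\Sigma^2,\bar\Sigma/Y).$$

Each eligible pair has nominal intensity $N^{-1+o(1)}$. The diagonal terms and the pairs excluded from (A13) therefore have total intensity $O(Nn^{-c})$. Apply (F2) to the number of eligible merges and to the sums of $x_A^2+x_B^2$ and of $S_AS_B$. The total weight is of order $N$. Since every good cluster merges,
$$\bar\Sigma\ge c\,\mathcal V(u)/\ell-O(\ell^{-5}).$$
By (A15), we also get
$$\mathcal V(4u)-\mathcal V(u)\ge c\ell\bar\Gamma-C\ell e_n\bar\Sigma-O(\ell^{-5}).$$
When $\mathcal V(u)\ge v/2$, we have $\bar\Sigma\ge c\ell^{-0.99}$, and the error terms are negligible. So $f_j=\mathcal V(4^ju_*)/\ell$ satisfies
$$f_0\ge\ell^{-0.99}/2,\qquad f_{j+1}\ge f_j+c\min(f_j^2,f_j/Y).$$
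This sequence exceeds $Y^2$ within $O(\ell^{0.99})$ windows. There are at least $c\ell^{0.995}$ windows, contradicting the upper bound in (A15). This proves (A9).

**Step 4: the signal reaches the top.** We first record three bounds that hold w.h.p. by Lemma 2.

First, every merge has $g_{AB}\le3\sqrt\ell$. This follows by applying stochastic domination to each of at most $n^2$ pairs when it first coexists.

Second, consider the matrix $(g_{AB})$ indexed by atoms, with zero diagonal. Its conditional mean has absolute row sums at most $\ell^C$, by Proposition 1(d). A symmetric matrix of order $m$ with independent centered 1-sub-Gaussian entries has operator norm $O(\sqrt m)$ w.h.p. (Vershynin, 2018, Corollary 4.4.8). Hence all disjoint unions $I,J$ of atoms satisfy
$$|g_{IJ}|\le C\sqrt{n/s}.\tag{A17}$$

Third, sub-Gaussian tails bound the sum of the noise entries between any atom and its complement by $\ell\sqrt{ns}$. Sum this over the atoms of a union $I$ with $|I|\le n/2$, and remove the internal terms using the operator norm bound. This gives
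$$|g_{I,I^c}|\big/\sqrt{|I|\,|I^c|}\le C\ell/\sqrt{ns}\le n^{-c}/s.\tag{A18}$$

Write $\tilde m_A=m_A\sqrt s$. Every union of atoms has $|\tilde m_A|\le\ell$. Put $\tau_1=D^{-40}/s$. At a merge that produces an oversized cluster, the noise part of the similarity is at most $D^{-49}/s$. Above level $\tau_1$, the two merging clusters therefore have means of the same sign.

Up to scale $Du_*$ the level is at least $1/(Ds)$. So the two merging clusters, and hence their union, have $|\tilde m|\ge D^{-2}$. By (A9), after changing the sign of $y$ if necessary, the oversized clusters with positive mean have $\sum_Aa\tilde m_A\ge nD^{-3}/2$. This sum does not decrease before level $\tau_1$.

At level $\tau_1$, the oversized clusters with $\tilde m\ge D^{-4}$ thus contain at least $nD^{-4}$ observations. One of them contains at least half of these observations. Otherwise we could split them into two groups, each containing at least a quarter. By (A17), the average similarity between the groups would be at least $(\epsilon D^{-8}-n^{-c})/s>\tau_1$, which is impossible. We have found an oversized cluster $P$ with
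$$S_P\ge nD^{-9}/\sqrt s.$$
By (2), $P$ is not the whole sample.

Next, every merge before the last has level at least $-\tau_1$. Otherwise, at least three clusters would coexist with all similarities below $-\tau_1$. Take one with $a\le n/2$, and average its similarity over its complement. By (2) and (A18),
$$-\tau_1>-2\epsilon m_A^2a/n-n^{-c}/s.$$
So every cluster has $a\ge nD^{-41}$. Two of the clusters have $m_Am_B\ge0$, and (A17) shows that their similarity is at least $-n^{-c}/s>-\tau_1$. This is a contradiction.

Finally, follow the cluster containing $P$ until two clusters remain. While its sum is at least $S_P/2$, it has $\tilde m\ge D^{-9}/2$. A partner $B$ with negative mean satisfies $\epsilon\tilde m|\tilde m_B|\le2D^{-40}$, so $|\tilde m_B|\le D^{-30}$. The partners are disjoint, so the total loss is at most $nD^{-30}/\sqrt s=o(S_P)$.

One final cluster therefore has sum at least $S_P/2$. By (2), the other has sum at most $-S_P/4$. The bound on $g_{\hat C_1\hat C_2}$ is (A17). ∎

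### A.5 Proof of Theorems 1 and 2

Replacing $y$ by $\tilde y$ changes $\mathcal E$ by $O(n^{-2/3})$ and every $M_A$ by $o(1)$. By Lemma 1, we may work in model (6). Proposition 1(c) gives
$$\frac1{V_k}=1-(1+O(\omega))\,\epsilon\sum_{j<k}L_j+o(1),\qquad H_k=(1+O(\omega))\sum_{j<k}L_j+o(1).$$
For $2^k=n^{t+o(1)}$,
$$\ell^{-3/2}\sum_{j<k}L_j\to\frac1{\log2}\int_0^t\sqrt{2(1-x)}\,dx=\frac{1-(1-t)^{3/2}}{\kappa_c}.$$

If $t<\gamma(\kappa)$, then $\kappa$ times this limit is less than one. For small $\eta$ and $\omega$, the doubling phase therefore continues beyond the cut with $\lceil n^{1-t}\rceil$ clusters. Letting $\omega\downarrow0$ proves Theorem 2.

Let $s=2^{k_*}$. Each final cluster is a union of clusters from scale $u_{k_*}$. By Proposition 1(a), its mean score has magnitude at most $\ell/\sqrt s$, so $\mathcal E\le2\ell/\sqrt s$.

If $\kappa\le\kappa_c$, fix $\eta$ and take $\omega$ small. Then $V_k$ stays bounded, so $s\ge n^{1-\eta}$. Since $\eta$ is arbitrary, Theorem 1(i) follows.

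If $\kappa>\kappa_c$, take $\eta<(1-\gamma)/2$ and $\omega$ small. Then the doubling phase ends with $V_{k_*}\ge v/2$ and $s=n^{\gamma+O(\omega)}$. Proposition 2 gives $\mathcal E\ge n^{-o(1)}/\sqrt s$. Together with the upper bound on the mean scores, it also shows that both clusters have size $n^{1-o(1)}$. Letting $\omega\downarrow0$ proves Theorem 1(ii). ∎

### A.6 Proof of Corollary 1

Again work in model (6). For a fixed partition, $T=\mu+g$, where $\mu=\epsilon M_{\hat C_1}M_{\hat C_2}$ and $g=g_{\hat C_1\hat C_2}$. Condition on this partition being selected and on the part of $G$ orthogonal to $g$. Then $g$ is standard normal truncated to $(-\infty,T^*-\mu)$. Hence
$$U=\Phi(g)/\Phi(T^*-\mu)$$
is uniform. When $\epsilon=0$, we have $p=U$, which proves the first claim.

Since $(\log\Phi)'=\psi$ is decreasing and $\psi(g)\le1+|g|$,
$$T^*-T\ge\frac{-\log U}{1+|g|}.$$
Above the transition, Proposition 2 gives $|g|\le C\sqrt{n/s}$ and $T\le-n^{1-o(1)}/s$. Using $\psi(x)\ge-x$, we obtain w.h.p.
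$$-\log p\ge\min(T^*-T,1)\,(|T|-1)\ge n^{-o(1)}\sqrt{n/s}.$$
Since $s=n^{\gamma+O(\omega)}$ and $\omega$ is arbitrary, the second claim follows. ∎
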